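# Counting the parameters of shortcut protocols in analytic nonlinear and quantum control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortcut to adiabaticity protocols are designed by choosing an ansatz with at least as many unknowns as conditions. We prove that this count is exact for every strongly accessible analytic system with one control field. In dimension $d$, any non-redundant analytic ansatz with $N$ parameters, chosen independently of the control time, has an end-point map of generic rank $\min(N,d)$. Hence $d$ parameters reach an open set of targets at every sufficiently short time, whatever the basis. Each boundary condition on the field can then be met with one additional term. The count is also exact for truncated Fourier series at every non-resonant time, for quantum systems with distinct transition frequencies and connected couplings. The bases are no longer equivalent when all targets are required. No fixed number of monomials, real exponentials or lowest Fourier modes is enough for all controllable three-level systems. However, every controllable $n$-level system with one field admits $n^2-1$ Fourier modes whose combinations produce every gate exactly, at every sufficiently long time. This number is minimal. We also give extensions to several fields.

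## 1 Introduction

A control field is an infinite-dimensional object, but it is almost always designed with finitely many parameters. Shortcut to adiabaticity (STA) methods [1] expand a trajectory or a field over a few simple functions and fix the coefficients from the boundary conditions. Reduced-basis versions of optimal control theory (OCT) [2], such as the chopped random basis method [3], proceed in the same way. Martikyan, Guéry-Odelin and Sugny [4] compared STA and OCT for the linear system $\dot x+x=u$, using polynomial, trigonometric and real exponential bases. They subtract the number of conditions from the number of unknowns and optimize the remaining parameters. They also remark that other families of functions could be used.

This procedure assumes that the conditions are independent on the chosen family. For a linear system, this is a question of linear algebra. For a flat system [5], it reduces to interpolation. In general, the final state is a transcendental function of the coefficients, and the count is used as a rule of thumb. It underlies, for instance, the feedforward design of Ref. [6], where the resulting equations are solved numerically. In quantum control, simulations show thresholds governed by the dimension of the state space [7,8]. Lloyd and Montangero relate this dimension to the time–bandwidth product by an information-theoretic bound [9], and upper bounds on the rank are given in Ref. [10]. That $d$ parameters are necessary to reach an open set in dimension $d$ is elementary. The question is whether they are sufficient, and whether the answer depends on the basis.

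Two kinds of rigorous results come close to this question. Krener's theorem [11] gives an open reachable set with $d$ constant arcs of adjustable durations, and the same idea applies to discrete-time systems [12] and quantum circuits [13,14]. These proofs append a new piece at the end of the protocol, which cannot be done with an analytic basis. Sontag proved that polynomial fields of sufficiently high degree are enough under controllability assumptions [15], and that generic smooth fields are non-singular [16]. These results do not bound the degree in terms of $d$. To our knowledge, no such bound was known.

We show that, with one field, the bound is exactly $d$ parameters. This holds for every strongly accessible analytic system and every non-redundant analytic ansatz that does not depend on the control time. The statement is local in the target. We then show that, for quantum gates, the global problem separates the bases, and that the minimal count can still be attained. Table 1 lists the results for one field.

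| System | Fields | Control time | Result |
|---|---|---|---|
| analytic, strongly accessible, dimension $d$ | any non-redundant analytic ansatz independent of $T$, $N$ parameters | all short $T$ | generic rank $\min(N,d)$ |
| $n$ levels, distinct transition frequencies, connected couplings | first $N=2K+1$ Fourier modes of period $T$ | all non-resonant $T$ | generic rank $\min(N,n^2-1)$ |
| a controllable three-level system depending on $N$ | $N$ monomials, real exponentials or lowest Fourier modes | all $T$ | some targets are never reached |
| any controllable $n$-level system | $n^2-1$ suitably chosen Fourier modes | all long $T$ | every gate is reached |

*Table 1: Results for one control field.*

Section 2 fixes the setting. The counting theorem and the boundary conditions are treated in Sec. 3, and the truncated Fourier basis in Sec. 4. Section 5 compares the bases for arbitrary targets. Several fields are considered in Sec. 6, and open questions in Sec. 7. Two technical lemmas are proved in the Appendices.

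## 2 The model system

We consider the system
$$
\dot x=f(x,u),\qquad x(0)=x_0, \tag{1}
$$
on a real-analytic manifold $\mathcal M$ of dimension $d$. The field $u$ is a real scalar until Sec. 6, and $f$ is analytic on $\mathcal M\times\mathbb R$.

Let $\mathcal L_0$ be the space spanned by the differences $f(\cdot,w)-f(\cdot,w')$ and by the iterated Lie brackets, of length at least two, of the vector fields $f(\cdot,w)$, with $w,w'\in\mathbb R$. The system is *strongly accessible* if $\mathcal L_0(x_0)=T_{x_0}\mathcal M$. This is the classical condition for unrestricted fields to reach an open set at a fixed time [17]. For a linear system it is the Kalman condition.

An *ansatz with $N$ parameters* is an analytic function $u(t,a)$ on $\mathbb R\times\mathcal A$, where $\mathcal A\subset\mathbb R^N$ is open and connected. We always require it to be *non-redundant*: for at least one $a$, the $N$ functions $t\mapsto\partial_{a_k}u(t,a)$ are linearly independent. They are then independent for all $a$ in an open dense set, since their Gram determinant on $[0,1]$ is analytic in $a$. The basic example is
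$$
u(t,a)=u_0(t)+\sum_{k=1}^N a_k\varphi_k(t),
$$
with $u_0$ analytic and the $\varphi_k$ analytic and linearly independent. Nonlinear parameters, such as frequencies, rates or Gaussian widths, are also allowed.

The solution $x(t,a)$ of Eq. (1) is analytic on its maximal domain $\Omega\subset\mathbb R\times\mathcal A$, which is open and connected. We set
$$
J(t,a)=\partial_a x(t,a).
$$
An analytic family of linear maps on a connected domain has its maximal rank outside a closed set of measure zero. We call this maximum the *generic rank*.

Our main example is a closed quantum system with $n\ge2$ levels:
$$
\dot U=(A+uB)U,\qquad U(0)=1,\qquad A=-iH_0,\quad B=-iH_1. \tag{2}
$$
The Hamiltonians are traceless, so that $U\in SU(n)$. The system is *controllable* if $A$ and $B$ generate $\mathfrak{su}(n)$. Since this Lie algebra is simple, the system is then strongly accessible, both for gates ($d=n^2-1$) and for pure states up to a phase ($d=2n-2$).

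We write $U(t;u)$ or $U(t;a)$ for the propagator and use the scalar product $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. The response to a variation of the field is
$$
U(T)^{-1}\delta U(T)=\int_0^T G(t)\,\delta u(t)\,dt,\qquad G=U^{-1}BU. \tag{3}
$$

## 3 Shortcut protocols with the minimal number of parameters

### 3.1 The counting theorem

**Theorem 1.** *Assume that system (1) is strongly accessible. For every ansatz with $N$ parameters, the generic rank of $J$ is $\min(N,d)$. For almost every $a$, the times at which the rank is smaller have no accumulation point in the interval of existence of the trajectory.*

*In particular, if $N\ge d$, the ansatz reaches a non-empty open set of targets at every sufficiently small $T>0$. If the trajectories exist for all times, this holds for every $T>0$ outside a locally finite set.*

The idea is the following. If the rank is smaller than $N$, a continuum of protocols passes through the same state at the same time. These protocols cannot all apply the same field there, because the field would then be a feedback and the protocols would coincide. The surface swept out by the ansatz is therefore tangent to the dynamics for a whole interval of field values, and this forces it to be open.

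We state the argument as a lemma. It makes no assumption on the initial state, which will be essential in Sec. 4. The last step of its proof is the invariant-submanifold argument of Refs. [11,17].

**Lemma 1.** *Let $u$ be an ansatz with $N$ parameters. Let $x(t,a)$ be any analytic solution of $\partial_t x=f(x,u(t,a))$ on a connected open set $\Omega\subset\mathbb R\times\mathcal A$, and let $\rho$ be the generic rank of $J=\partial_a x$. If $\rho<N$, then*
$$
\mathcal L_0(x(t,a))\subset\operatorname{Im}J(t,a)
$$
*on a dense subset of $\Omega$.*

*Proof.* Any non-empty open subset of $\Omega$ contains an open box $O=I\times\mathcal A'$ on which $J$ has rank $\rho$, $x$ stays in one coordinate chart, and the functions $\partial_{a_k}u(\cdot,a)$ are independent. We find a point of $O$ where the inclusion holds.

We first claim that there are $(t_1,a_1)\in O$ and $v\in\mathbb R^N$ such that
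$$
J(t_1,a_1)v=0,\qquad \partial_a u(t_1,a_1)v\neq0. \tag{4}
$$
Suppose not, and fix $a\in\mathcal A'$. The row vector $\partial_a u$ vanishes on $\ker J$, so $\partial_a u=\Lambda J$ with $\Lambda=(\partial_a u)J^+$. Here $J^+$ is the Moore–Penrose inverse, which is continuous because the rank is constant. The variational equation becomes homogeneous:
$$
\partial_t J=(\partial_x f)J+(\partial_u f)\,\partial_a u=\big(\partial_x f+(\partial_u f)\Lambda\big)J .
$$
Since $\rho<N$, we can choose $v\ne0$ in $\ker J$ at one time of $I$. Then $J(t,a)v=0$ on $I$, and so $\partial_a u(t,a)v=0$ on $I$. By analyticity this holds for all $t$, which contradicts the independence of the functions $\partial_{a_k}u$. This proves (4).

Now consider $\hat x(t,a)=(t,x(t,a))$. This map has constant rank $\rho+1$ on $O$. It therefore maps a neighborhood of $(t_1,a_1)$ submersively onto a submanifold $S\subset\mathbb R\times\mathcal M$ of dimension $\rho+1$. The tangent vectors of $S$ with zero time component form the space $\operatorname{Im}J$.

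By (4), $du$ does not vanish on $\ker d\hat x=\{0\}\times\ker J$. Hence $(\hat x,u)$ is a submersion into $S\times\mathbb R$ at $(t_1,a_1)$. Its image contains a product $S'\times I'$, where $S'$ is a neighborhood of $\hat x(t_1,a_1)$ in $S$ and $I'$ is an open interval.

Take $(t,x)\in S'$ and $w\in I'$. Some curve $s\mapsto\hat x(s,a)$ in $S$ passes through $(t,x)$ with $u(t,a)=w$. Its velocity
$$
X_w=\partial_t+f(x,w)
$$
is thus tangent to $S$. Since $f$ is analytic in $w$, the vector field $X_w$ is tangent to $S'$ for every real $w$. The differences and the iterated brackets of the $X_w$ are then tangent to $S'$ as well. They have zero time component and span $\mathcal L_0$. This gives the inclusion at $(t_1,a_1)$. ∎

*Proof of Theorem 1.* Clearly $\rho\le\min(N,d)$. Suppose that $\rho<N$. The space $\mathcal L_0(x)$ has dimension $d$ for $x$ near $x_0$, and $x(0,a)=x_0$. Applying Lemma 1 near a point $(0,a)$ gives $\rho=d$.

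By Fubini's theorem, for almost every $a$ the generic rank is attained at some time. Analyticity in $t$ then shows that the exceptional times cannot accumulate in the open interval of existence, which contains $0$. At any other time $T$, the map $x(T,\cdot)$ is a submersion at $a$ when $N\ge d$. ∎

If $N<d$, the targets reached at a fixed time form a set of measure zero, so the threshold is sharp. If $N\ge d$, Sard's theorem shows that, for almost every target reached at time $T$, the solutions form a manifold of dimension $N-d$. These are the free parameters over which a cost can be optimized, as in Ref. [4]. For a controllable quantum system, any $2n-2$ independent analytic functions reach an open set of pure states, and any $n^2-1$ of them reach an open set of gates, outside a locally finite set of times.

The integrator $\dot x=u$ explains the restrictions. The basis function $\cos t$ fails when $T\in\pi\mathbb N$, so exceptional times occur. A smooth function of zero mean supported in $[0,1]$ fails for all $T\ge1$, so analyticity matters. The function $\cos(\pi t/T)$ fails for all $T$, so the basis cannot be allowed to depend arbitrarily on $T$. Polynomials in $t/T$ are covered, because the space they span does not depend on $T$.

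### 3.2 Boundary conditions

STA protocols also prescribe the field and some of its derivatives at both ends. In Ref. [4], the fast exponentials of the regularized optimal solution enforce these conditions. The same mechanism works for nonlinear systems and preserves the count.

**Corollary 1.** *Let $N=d$ and let $J(T,a_0)$ be invertible, with $T>0$, as provided by Theorem 1. Prescribe arbitrary values for $u^{(j)}(0)$ and $u^{(j)}(T)$, $0\le j<q$. There is a neighborhood of $x(T,a_0)$ such that, for all sufficiently large $k$, each of its points is reached exactly at time $T$ by a field*
$$
u(t,a)+P(t)e^{-kt}+Q(t)e^{kt},\qquad \deg P,\ \deg Q<q, \tag{5}
$$
*that satisfies the $2q$ boundary conditions.*

*Proof.* For $0\le j<q$, let $\theta_j(s)$ be the product of $e^{-s}$ and a polynomial of degree less than $q$, chosen so that $\theta_j^{(l)}(0)=\delta_{jl}$ for $0\le l<q$. Add to $u(t,a)$ the correction
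$$
\sum_{j<q}\big[\alpha_j\theta_j(kt)+\beta_j\theta_j(k(T-t))\big].
$$
Divide the condition of order $l$ by $k^l$ at $t=0$ and by $(-k)^l$ at $t=T$. We obtain a linear system for $(\alpha,\beta)$ whose matrix tends to the identity as $k\to\infty$. Its right-hand side is continuous in $a$ and uniformly bounded on a small closed ball around $a_0$.

The correction is therefore uniformly bounded and tends to zero in $L^1(0,T)$, uniformly on this ball. By Gronwall's inequality, the corrected end-point maps are defined for large $k$ and converge uniformly to the diffeomorphism $x(T,\cdot)$. By the stability of the Brouwer degree, their images contain a fixed neighborhood of $x(T,a_0)$. ∎

The field (5) has $d+2q$ parameters for $d+2q$ conditions. For $d=q=1$ and $u(t,a)=ae^t$, it is the exponential protocol of Ref. [4].

## 4 The truncated Fourier basis

Let $V_K$ be the space of real trigonometric polynomials of period $T$ and degree at most $K$. It has dimension $2K+1$. This space depends on $T$, so Theorem 1 does not apply at a given time. We use its invariance under time translations instead.

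Write $H_0=\operatorname{diag}(E_1,\dots,E_n)$, $H_1=(h_{jl})$ and $\omega_{jl}=E_j-E_l$.

**Theorem 2.** *Assume that the frequencies $|\omega_{jl}|$, $j<l$, are non-zero and pairwise distinct, and that the graph of the non-zero couplings $h_{jl}$ is connected. Let $T>0$ satisfy $\omega_{jl}T\notin2\pi\mathbb Z$ for $j\ne l$. Then, for every $K\geq 0$, the map $F:V_K\to SU(n)$, $F(u)=U(T;u)$, has generic rank $\min(2K+1,\,n^2-1)$.*

*Proof.* These assumptions imply controllability [18]. For $u\in V_K$, set $u_t=u(\cdot+t)$. By periodicity,
$$
X(t,u):=F(u_t)=U(t;u)F(u)U(t;u)^{-1},
$$
and hence
$$
\partial_t X=[A+u(t)B,\,X]. \tag{6}
$$
Equation (6) is an analytic control system on $SU(n)$, whose initial state depends on the parameters. Its space $\mathcal L_0(X)=[\mathfrak{su}(n),X]$ is the tangent space to the conjugacy class of $X$. Since $u\mapsto u_t$ is an automorphism of $V_K$, we have $\operatorname{Im}\partial_u X(t,u)=\operatorname{Im}dF(u_t)$.

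Let $\rho$ be the generic rank of $F$, and suppose that $\rho<2K+1$. We must show that $\rho=n^2-1$. By Lemma 1, the image of $dF(u)$ contains the tangent space to the conjugacy class of $F(u)$ for a dense set of fields $u$. Near $u=0$ the spectrum of $F(u)$ is simple, so the class has dimension $n^2-n$. We deduce that $2K\ge\rho\ge n^2-n$, that is,
$$
K\ge n(n-1)/2. \tag{7}
$$

It remains to move the eigenvalues. Near $u=0$, they are $e^{-i\mu_jT}$, where $\mu_j$ is the eigenvalue near $E_j$ of the operator $H_0+u(t)H_1-i\partial_t$ acting on $T$-periodic functions [19]. Set $\omega=2\pi/T$. The unperturbed eigenvalues $E_l+k\omega$, $k\in\mathbb Z$, are simple and isolated, so $\mu=(\mu_1,\dots,\mu_n)$ is analytic in $u$. For $u=\sum_{k=1}^K a_k\cos(k\omega t)$, second-order perturbation theory gives
$$
\mu=\mu(0)+\frac12\sum_{k=1}^K a_k^2s_k+O(|a|^3),\qquad
s_k=\sum_{j<l}\frac{|h_{jl}|^2\,\omega_{jl}}{\omega_{jl}^2-k^2\omega^2}\,(e_j-e_l),
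$$
where $(e_j)$ is the standard basis of $\mathbb R^n$.

The Cauchy matrix $\big(1/(\omega_{jl}^2-k^2\omega^2)\big)$, indexed by $j<l$ and $1\le k\le n(n-1)/2$, is invertible. By (7), the span of the $s_k$ thus contains $e_j-e_l$ whenever $h_{jl}\ne0$. By connectedness, it has dimension $n-1$.

Since $\partial_{a_k}\mu=a_ks_k+O(|a|^2)$, the map $\mu$ has rank $n-1$ at $a=(\delta,\dots,\delta)$ for small $\delta>0$. It therefore has this rank on a non-empty open subset of $V_K$, which meets the dense set found above. At a common point, the image of $dF$ contains the $n^2-n$ directions that preserve the eigenvalues and maps onto the $n-1$ variations of the eigenvalues. Hence $\rho=n^2-1$. ∎

For these systems, the time–bandwidth count discussed in Ref. [9] is therefore attained locally with no loss.

## 5 Comparison between the bases for arbitrary targets

The open set given by Theorem 1 need not contain a prescribed target. We now ask for all targets, and the choice of the basis becomes decisive.

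### 5.1 Bases with a bounded number of oscillations

**Proposition 1.** *For every integer $L$ and every $\eta>0$, there is a controllable three-level system (2) with the following property. A $C^1$ field with at most $L$ intervals of monotonicity changes the population of the third level by less than $\eta$, whatever its amplitude and duration.*

*Proof.* Take
$$
H_0=\begin{pmatrix}0&1&\varepsilon\\1&0&0\\ \varepsilon&0&0\end{pmatrix},\qquad H_1=\operatorname{diag}(1,-1,0),\qquad \varepsilon>0.
$$
The operator $\operatorname{ad}_B^2$ multiplies the two couplings of $A$ by $-4$ and $-1$. Each coupling thus belongs to the generated Lie algebra. Together with their brackets with $B$, they generate $\mathfrak{su}(3)$.

Set $u=\tan\theta$. The Hamiltonian is proportional to $H_0\cos\theta+H_1\sin\theta$. For $\varepsilon=0$, this matrix has spectrum $\{-1,0,1\}$ and middle eigenprojector $P_3=|3\rangle\langle3|$, for all $\theta\in[-\pi/2,\pi/2]$. For small $\varepsilon$, the middle eigenprojector $P$ is thus smooth in $(\theta,\varepsilon)$, and
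$$
\|P-P_3\|+\|\partial_\theta P\|\le C\varepsilon .
$$
Since $P$ commutes with the Hamiltonian, any normalized solution $\psi$ satisfies
$$
\frac{d}{dt}\langle\psi|P|\psi\rangle=\dot\theta\,\langle\psi|\partial_\theta P|\psi\rangle .
$$
The total variation of $\theta$ is at most $\pi L$. The population of the third level therefore changes by at most $C\varepsilon(2+\pi L)$, which is less than $\eta$ for small $\varepsilon$. ∎

By Descartes' rule, we may take $L=N+1$ for sums of $N$ monomials, and for sums of $N$ real exponentials with arbitrary rates. Counting the zeros of trigonometric polynomials gives the same bound for $V_K$ with $N=2K+1$, and for the basis $\sin(k\pi t/2T)$, $k\le N$, of Ref. [4]. For none of these families can the number of terms needed to reach every target be bounded in terms of the dimension.

### 5.2 A minimal basis for all gates

The count is restored if we may select the frequencies. By the *Fourier modes of period $\tau$* we mean the functions $1$, $\cos(2\pi kt/\tau)$ and $\sin(2\pi kt/\tau)$, with $k\ge1$.

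**Theorem 3.** *Let system (2) be controllable, let $d=n^2-1$ and let $\varepsilon>0$. There are $d$ Fourier modes $\varphi_1,\dots,\varphi_d$ of a common period, and a time $T_0$, such that, for every $T\ge T_0$ and every $W\in SU(n)$,*
$$
U\Big(T;\sum_{k=1}^d a_k\varphi_k\Big)=W
$$
*for some $a\in\mathbb R^d$ with $|a|<\varepsilon$. No ansatz with fewer than $d$ parameters reaches every gate at a fixed time.*

No assumption is made on the spectrum of $H_0$. The plan is to produce a non-degenerate root of the identity, repeat it to obtain a loop, perturb the loop and take powers. Harel and Akulin [20] proposed this plan as a numerical scheme for alternating constant pulses, and it is related to Coron's return method [21]. What has to be proved is that it succeeds for every controllable system without wasting a mode.

We call an analytic field *regular* if the curve $G(t)$ of Eq. (3) spans $\mathfrak{su}(n)$. The curve then spans this space on every time interval. If one field of a finite-dimensional linear family is regular, so are the fields in an open dense subset, because some determinant $\det(G(t_1),\dots,G(t_d))$ is a non-zero analytic function of the coefficients.

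*Proof.* The last assertion follows from dimension, as in Sec. 3.1. We prove the first one in three steps.

*Step 1: controlling the eigenvalues with $n-1$ modes.* By Lemma 2 in Appendix A, there is a frequency $\omega=2\pi/\tau$ such that $a\sin\omega t$ is regular for some $a$, and $\operatorname{tr}U(\tau;a\sin\omega t)$ is not constant in $a$.

Let $\chi(U)=(\operatorname{tr}U,\dots,\operatorname{tr}U^n)$, viewed as a map into $\mathbb R^{2n}$. Its level sets are the conjugacy classes. For a set of $s$ modes of period $\tau$ that contains $\sin\omega t$, write $F(a)=U(\tau;a)$. We call the set *free* if $\chi\circ F$ has generic rank $s$. The set $\{\sin\omega t\}$ is free.

We show that a free set with $s<n-1$ can be enlarged. Choose $a_0$ such that the field is regular and $\chi\circ F$ has rank $s$. The centralizer $\mathfrak z$ of $F(a_0)$ in $\mathfrak{su}(n)$ has dimension at least $n-1$. It thus contains some $p\ne0$ orthogonal to the $s$ vectors $\int_0^\tau G\varphi_k\,dt$. By regularity, $\langle p,G(t)\rangle$ is not identically zero on $[0,\tau]$. Hence there is a mode $\varphi$, necessarily a new one, such that
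$$
\int_0^\tau\langle p,G(t)\rangle\,\varphi(t)\,dt\ne0. \tag{8}
$$

Add this mode, and suppose that the enlarged set is not free. Then $\chi\circ F$ has constant rank $s$ near $(a_0,0)$, and its kernel at this point is spanned by a vector $(b,1)$. The rank theorem gives a curve with this tangent along which $F$ stays in one conjugacy class. At $(a_0,0)$, the derivative along the curve therefore satisfies
$$
F^{-1}\dot F\in(\operatorname{Ad}_F^{-1}-1)\,\mathfrak{su}(n)=\mathfrak z^\perp .
$$
But by Eq. (3), $\langle p,F^{-1}\dot F\rangle$ is the non-zero integral (8). This contradiction shows that the enlarged set is free. By induction, there is a free set of $n-1$ modes.

*Step 2: closing the loop.* The differential of $\chi$ at $U$ in the direction $UX$ depends only on the numbers $\operatorname{tr}(P_jX)$, where the $P_j$ are the eigenprojectors of $U$. These numbers are imaginary and sum to zero. Hence, wherever $\chi\circ F$ has rank $n-1$, the spectrum of $F$ is simple and $n-1$ of its eigenphases are local coordinates on the parameter space.

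Such points with a regular field form an open dense set. We can therefore choose one of them, $a_*$, with $|a_*|<\varepsilon/2$, at which all the eigenvalues of $F_*=F(a_*)$ are roots of unity. Let $F_*^r=1$ and $\tau'=r\tau$, so that $U(\tau';a_*)=1$.

Since $G(t+\tau)=F_*^{-1}G(t)F_*$, each of our $n-1$ modes satisfies
$$
\int_0^{\tau'}G\varphi_k\,dt=\sum_{j=0}^{r-1}\operatorname{Ad}_{F_*}^{-j}\int_0^\tau G\varphi_k\,dt
=r\,\Pi_{\mathfrak z}\int_0^\tau G\varphi_k\,dt .
$$
Here $\Pi_{\mathfrak z}$ is the orthogonal projector onto the centralizer $\mathfrak z$ of $F_*$. These $n-1$ vectors are independent, because $d\chi$ vanishes on $F_*\mathfrak z^\perp$ and $\chi\circ F$ has rank $n-1$.

By regularity, the Fourier coefficients of $G$ on $[0,\tau']$ span $\mathfrak{su}(n)$. We can thus complete these vectors to a basis with $n^2-n$ further modes of period $\tau'$. We give the new modes zero amplitude and still write $a_*$ for the resulting point of $\mathbb R^d$. We now have $d$ modes such that $U(\tau';a_*)=1$ and $J_*=\partial_aU(\tau';a_*)$ is an isomorphism onto $\mathfrak{su}(n)$.

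*Step 3: repeating the loop.* Write $T=M\tau'+s$, with $M$ an integer and $0\le s<\tau'$. For $X\in\mathfrak{su}(n)$, set $a=a_*+J_*^{-1}X/M$. Periodicity gives
$$
U(s;a_*)^{-1}U(T;a)=U(s;a_*)^{-1}U(s;a)\Big(1+\frac XM+O(M^{-2})\Big)^M .
$$
As $M\to\infty$, this converges to $e^X$, uniformly in $s$ and for $X$ in any fixed ball. By Lemma 3 in Appendix B, the left-hand side maps a fixed ball onto $SU(n)$ for all large $T$. The same is then true of $U(T;a)$, and $|a|<\varepsilon$ for large $T$. ∎

Lemma 3 tolerates any small uniform perturbation. After increasing $T_0$ if necessary, the corrections of Corollary 1 can therefore be added at each $T\ge T_0$. Every gate is then reached with $2q$ prescribed boundary conditions and $n^2-1+2q$ coefficients.

## 6 Generalization to several control fields

We now consider an analytic system
$$
\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x(0)=x_0. \tag{9}
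$$
Strong accessibility is defined as before, with $w\in\mathbb R^m$. With $N$ functions per field, the rank need not be $\min(mN,d)$. For example, if $u_1$ drives a chain of $d-1$ integrators and $u_2$ drives a separate integrator, it is $\min(N,d-1)+1$. The following statements remain true.

**Theorem 4.** *Assume that system (9) is strongly accessible.*

*(a) If each field ranges over an $N$-dimensional space of analytic functions on $\mathbb R$, the generic rank is at least $\min(N,d)$.*

*(b) Let $\varphi=\exp$ or $\varphi=\sin$. The $d$ terms $a_k\varphi(\kappa_kt)$ can be distributed among the fields so that the generic rank is $d$ for almost every $(\kappa_1,\dots,\kappa_d)\in\mathbb R^d$.*

*(c) Suppose that the system is $\dot U=(A+\sum_j u_jB_j)U$, where $A,B_1,\dots,B_m$ generate $\mathfrak{su}(n)$ and the $B_j$ are linearly independent. Distribute $N$ terms $a_k\sin\omega_kt$ in any way, with at least one per field. For every $T>0$ and almost every $(a,\omega)$, the rank of $\partial_aU(T)$ is $\min(N,n^2-1)$.*

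*Proof.* We begin with an observation. If the generic rank $\rho$ of a family of fields is less than $d$, there is a point $(T,a)$ of rank $\rho$, with $T>0$, such that
$$
f_j(x(T,a))\notin\operatorname{Im}J(T,a)\quad\text{for some }j\ge1. \tag{10}
$$
Indeed, construct the submanifold $S$ as in Lemma 1, at a point of rank $\rho$ with $T>0$ and $x$ close to $x_0$. If (10) never held, $f_1,\dots,f_m$ would be tangent to $S$. So would $\partial_t+f_0$, because the trajectories lie in $S$. Strong accessibility would then give $\rho=d$. Condition (10) is open among points of rank $\rho$.

(a) Suppose that $\rho<d$. Fix $a$ and a small time interval on which the rank is $\rho$, (10) holds, and the Wronskians of the $m$ spaces do not vanish. In a chart, the variational equation reads
$$
\dot J=DJ+R\Phi,
$$
where $D$ is the Jacobian matrix of the right-hand side of Eq. (9), $R$ has columns $f_1,\dots,f_m$, and $\Phi(t)=\partial_au$ is of size $m\times mN$.

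After shrinking the interval, we can choose an analytic row vector $p(t)$ with $pJ=0$ and $c:=pR\ne0$. Differentiating $pJ=0$ gives $c\Phi=\ell_0J$, with $\ell_0=-\dot p-pD$. As in the rank test of Silverman and Meadows [22], define $\ell_{k+1}=\dot\ell_k+\ell_kD$. Then
$$
\ell_{k+1}J=\frac{d}{dt}(\ell_kJ)-\ell_kR\Phi .
$$
By induction, there are row vectors $c_{kl}(t)$ such that
$$
\ell_kJ=c\,\Phi^{(k)}+\sum_{l<k}c_{kl}\Phi^{(l)} .
$$
The Wronskian condition says that the matrix obtained by stacking $\Phi,\dots,\Phi^{(N-1)}$ is invertible. The rows $\ell_kJ$, $0\le k<N$, are thus independent by triangularity, and $\rho\ge N$.

(b) Start from the zero field. Suppose that $s<d$ terms have been chosen, with generic rank $s$. At a point satisfying (10), take a covector $p$ with $pJ=0$ and $pf_j\ne0$. A variation of $u_j$ produces
$$
p\,\delta x(T)=\int_0^T\sigma(t)\,\delta u_j(t)\,dt,
$$
where $\sigma$ is continuous and $\sigma(T)=pf_j\ne0$. By uniqueness of the Laplace and sine transforms, the integral is non-zero for $\delta u_j=\varphi(\kappa t)$ and some real $\kappa$. Adding this term with zero amplitude gives a point of rank $s+1$. After $d$ steps, the rank is $d$ for one choice of the $\kappa_k$. Analyticity in $(T,a,\kappa)$ and Fubini's theorem give the result for almost every choice.

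(c) By analyticity, it is enough to find one point $(a,\omega)$ with the stated rank. First take one term per field, $a=0$, and large frequencies with $\cos\omega_jT=0$. Integration by parts in Eq. (3) gives the columns $B_j/\omega_j+O(\omega_j^{-2})$, which are independent.

Now add the other terms one at a time. By Lemma 2(i) and analyticity, at almost every point of the current family each curve $U^{-1}B_jU$ spans $\mathfrak{su}(n)$. If the rank is less than $n^2-1$, take $p\ne0$ orthogonal to the current columns. For every $j$, the function $\langle p,U^{-1}B_jU\rangle$ is not identically zero on $[0,T]$. As in (b), a new term on the prescribed field then raises the rank by one. ∎

## 7 Conclusion and prospective views

For strongly accessible analytic systems with one field, counting unknowns and conditions gives the correct generic rank for every non-redundant analytic ansatz independent of the control time. In this local sense, the three bases of Ref. [4] are equivalent, and its fast exponentials handle the boundary conditions in the nonlinear case as well. Globally, the bases differ. A bounded number of oscillations is an obstruction already for three levels, whereas $n^2-1$ selected Fourier modes generate all the gates of any controllable $n$-level system with one field.

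These results concern exact solvability. They do not estimate the size of the open set, the conditioning of the Jacobian, or the time $T_0$ of Theorem 3, which may be far above the minimum time given by OCT. We have also not proved the count for a purely polynomial field of minimal degree with prescribed final derivatives, since Corollary 1 uses additional fast terms. Finally, we do not know whether the spectral assumption of Theorem 2 can be replaced by controllability alone.

## Appendix A: Sinusoidal fields

**Lemma 2.** *Let the non-zero matrices $B_1,\dots,B_m$, together with $A$, generate $\mathfrak{su}(n)$. Let $u_j=a_j\sin\omega_jt$.*

*(i) Outside the zero set of a non-zero polynomial in $(a,\omega)$, each curve $G_j=U^{-1}B_jU$ spans $\mathfrak{su}(n)$.*

*(ii) If $m=1$ and $\omega$ is sufficiently large, $\operatorname{tr}U(2\pi/\omega;a\sin\omega t)$ is not constant in $a$.*

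The proof of (i) rules out a rational invariant subspace of a linear differential system. Mitschi and Singer [23] use arguments of this type to compute differential Galois groups.

*Proof.* (i) Fix $j$ and set $L=A+\sum_l u_lB_l$. Define $C_0=B_j$ and $C_{k+1}=\dot C_k-[L,C_k]$, so that $G_j^{(k)}=U^{-1}C_kU$. The vectors $C_k(0)$ are polynomial in $(a,\omega)$. It is enough to show that one of their minors of size $n^2-1$ is non-zero at one complex point. We choose $a_l=-i$ and $\omega_l=il$, which gives the real fields $u_l=\sinh(lt)$.

For these fields, let $\mathcal G$ be the span of the curve $G_j$. By analyticity, finitely many derivatives $G_j^{(k)}(0)$ form a basis of $\mathcal G$. For $t$ near $0$, the corresponding $C_k(t)$ form a basis of $\operatorname{Ad}_{U(t)}\mathcal G$. Let $C(t)$ be their matrix in an orthonormal basis of $\mathfrak{su}(n)$. The orthogonal projector onto this space has the two expressions
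$$
\Pi(t)=C(C^{\mathsf T}C)^{-1}C^{\mathsf T}=\operatorname{Ad}_{U(t)}\Pi(0)\operatorname{Ad}_{U(t)}^{-1}.
$$
The first is a rational function of $z=e^t$. The second is entire in $t$ and bounded for real $t$. The rational function thus has no pole in $\mathbb C\setminus\{0\}$, and none at $0$ or $\infty$. It is constant.

Hence $\mathcal G$ is invariant under $\operatorname{Ad}_{U(t)}$, and so under $\operatorname{ad}_{L(t)}$, for all real $t$. Since $1,\sinh t,\dots,\sinh mt$ are independent, $\mathcal G$ is invariant under $\operatorname{ad}_A$ and all the $\operatorname{ad}_{B_l}$. It is a non-zero ideal of the simple algebra $\mathfrak{su}(n)$, so $\mathcal G=\mathfrak{su}(n)$. The product over $j$ of the resulting minors is the required polynomial.

(ii) Set $a=\alpha\omega$ and $\tau=2\pi/\omega$. Factoring $e^{\alpha(1-\cos\omega t)B}$ out of $U$ gives
$$
U(\tau)=1+\tau A_\alpha+O(\tau^2),\qquad
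A_\alpha=\frac1{2\pi}\int_0^{2\pi}e^{-\alpha(1-\cos\theta)B}A\,e^{\alpha(1-\cos\theta)B}\,d\theta .
$$
Consequently,
$$
2n-2\operatorname{Re}\operatorname{tr}U(\tau)=\|U(\tau)-1\|^2=\tau^2\|A_\alpha\|^2+O(\tau^3).
$$
Since $[A,B]\ne0$, the matrix $A_1$ is the average of a non-constant curve on the sphere of radius $\|A\|$. Thus $\|A_1\|<\|A\|=\|A_0\|$, and the traces for $\alpha=0$ and $\alpha=1$ differ when $\tau$ is small. ∎

## Appendix B: Perturbations of the exponential map

**Lemma 3.** *There are $R,\eta>0$ such that every continuous map from $\{X\in\mathfrak{su}(n):\|X\|\le R\}$ to $SU(n)$ that is uniformly within $\eta$ of $\exp$ is onto.*

*Proof.* Fix $W\in SU(n)$. The norms of its logarithms form a non-empty locally finite set. Choose a ball $\mathcal B$ centered at $0$ that contains a logarithm of $W$ in its interior and none on its boundary. The Brouwer degree $\deg(\exp,\mathcal B,W')$ is then defined and constant for $W'$ near $W$.

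Orient $SU(n)$ by left translations. If $X$ has eigenvalues $i\xi_j$, the Jacobian of $\exp$ at $X$ is
$$
\det\frac{1-e^{-\operatorname{ad}_X}}{\operatorname{ad}_X}
=\prod_{j<l}\left(\frac{\sin((\xi_j-\xi_l)/2)}{(\xi_j-\xi_l)/2}\right)^2 .
$$
It is positive whenever $e^X$ has simple spectrum. By perturbing the chosen logarithm, we obtain a point $W'$ close to $W$, with simple spectrum and with a preimage in $\mathcal B$. All its preimages count positively, so the degree is at least one.

By homotopy invariance, every continuous map sufficiently close to $\exp$ on $\mathcal B$ covers a fixed neighborhood of $W$. Finitely many such neighborhoods cover $SU(n)$. We take the largest of the radii and the smallest of the tolerances. ∎
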